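# The limits of 2var formulations: multiway cut, multicut in trees and feedback vertex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer programs with constraints $ax+by\le c+z$, where each $z$ occurs only once, have superoptimal solutions that are half integral and can be found by network flow methods. Hochbaum asked whether multiway cut and multicut in trees have undiscovered formulations of this 2var type, and whether there is a half integrality result for feedback vertex set. We prove that no 2var formulation of polynomial size gives a bound within a factor of 2 of the optimum for node multiway cut with five or more terminals, for multicut in trees, or for feedback vertex set. The constraints may depend on the graph in any way and may use any auxiliary variables. The weights must enter only the objective, and linearly. No complexity assumption is used.

A factor below $8/3$ for multicut in trees, or below $4$ for feedback vertex set, requires size exponential in a power of the size of the graph. For node multiway cut with a fixed number of terminals we characterize the best factor: it is attained by averaging minimum cuts over bipartitions of the terminals. All three problems have linear programs of polynomial size with integrality gap at most 2.

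## 1 Introduction

Hochbaum [Hoc98], extending [HMNT93], gave a uniform way to obtain 2-approximations. One writes the problem with 2var constraints, doubles the variables, and solves a totally unimodular system. The result is a half integral solution whose value is a lower bound on the optimum. It remains to round this solution at no more than twice its cost.

That paper ends with several problems that resisted the method. For multiway cut [GVY04] and multicut in trees [GVY97] it suggests that there might be a reduction to some other totally unimodular matrix, or a 2var formulation not yet found. For feedback vertex set it asks whether half integrality is possible at all. We show that the missing 2var formulations do not exist at polynomial size. The proof covers all projections of systems of difference constraints. These include all minimum cut networks whose capacities are nonnegative linear forms in the weights. It does not cover other types of totally unimodular matrices.

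**The problems.** Each of the following has a good linear program of polynomial size.

- **Node multiway cut.** Delete nonterminal vertices of least weight so as to disconnect $k$ pairwise nonadjacent terminals from one another. The relaxation that gives every path between terminals length at least 1 is half integral and has gap $2-2/k$ [GVY04]. The directed version has a relaxation with gap at most 2 [CM16].
- **Multicut in trees.** Delete edges of least weight from a tree so as to separate given pairs of vertices. The path relaxation has gap at most 2 [GVY97].
- **Feedback vertex set.** Delete vertices of least weight from an undirected graph so as to leave a forest. There is a relaxation with gap at most 2 [CCFKW23].
- **Triple cover.** Minimize a nonnegative linear function of binary variables subject to $x_i+x_j+x_l+z_{ijl}\ge1$ for all triples from $n$ points. This has one more $x$-variable per constraint than the 2var structure allows. Rounding at $1/4$ shows that the relaxation has gap at most 4.

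**Earlier work.** The half integrality of node multiway cut has since been explained by $k$-submodularity [IWY16], and Hirai [Hir18] solves its relaxation with submodular flows. Živný, Cohen and Jeavons [ZCJ09] and Iwamasa [Iwa18] showed that certain submodular and $k$-submodular functions have no cut gadget of any size. In those results each variable is encoded separately, in a prescribed way. With an arbitrary encoding, every problem above has an exact formulation of exponential size, so a proof must use the size.

General lower bounds for approximate linear formulations [BFPS15, CLRS16] cannot give our results either, since small linear programs exist. The closest size bounds we know are those of Fiorini and Pashkovich [FP15], for exact formulations by uncapacitated flows. There a solution is a path, whereas here it is a cut or a potential.

### 1.1 Formulations and Their Gaps

A *covering problem* has a finite ground set $E$ and a nonempty family of feasible subsets, closed under supersets. For $w\in\mathbb R^E_{\ge0}$, let $\mathrm{OPT}(w)$ be the least weight of a feasible set. We write $\mathbf 1_S$ for the incidence vector of $S$, and $[\cdot]$ for the indicator of a statement.

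**Definition 1.** A *2var formulation* is a system
$$a_ix_{j_i}+b_ix_{k_i}\le c_i+z_i,\qquad l_i\le z_i\le u_i\qquad(i=1,\dots,\bar m)$$
in $\bar n$ bounded integer $x$-variables, together with an affine map $L(x,z)\in\mathbb R^E$ whose coefficients on the $z$-variables are nonnegative. Every feasible set $S$ must have a solution with $L(x,z)\le\mathbf 1_S$. The *size* is $(\bar n+\bar m)U^2$, where $U$ is the largest number of values of an $x$-variable. If all $a_i,b_i\in\{-1,0,1\}$ and the constants of the system are integers, the size is just $\bar n+\bar m$.

We allow $u_i=\infty$, and $l_i=u_i=0$ gives a constraint with no $z$-variable. The objective is $w\cdot L$.

The *doubled program* has two copies $(x',z')$ and $(x'',z'')$ of the variables, with $x',x''$ integer and $z',z''$ real. A constraint with $a_ib_i\le0$ is imposed on each copy. A constraint with $a_ib_i>0$ is imposed on $(x'_{j_i},x''_{k_i},z'_i)$ and on $(x''_{j_i},x'_{k_i},z''_i)$. The objective is evaluated at the average of the copies, and its minimum is denoted $F(w)$. This is the monotonized program of [Hoc98]. The algorithm there solves it or a relaxation of it.

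**Definition 2.** A *difference formulation* is a polyhedron $Q$ given by inequalities $p_v-p_u\le\ell$, with arbitrary real right hand sides, together with an affine map $L$ into $\mathbb R^E$. Every feasible set $S$ must have a point $p\in Q$ with $L(p)\le\mathbf 1_S$. The *size* is the number of variables and inequalities, and $F(w)=\inf_{p\in Q}w\cdot L(p)$.

Bounds on single variables are expressed as differences with a reference variable.

A formulation of either kind has *gap* at most $\alpha$ if $\mathrm{OPT}(w)\le\alpha F(w)$ for all $w\ge0$. Any rounding of the superoptimal solution that at most doubles its cost proves that the gap is at most 2.

Gap 1 is always possible. List the feasible sets as $S_1,\dots,S_M$, and take $0=p_0\le\dots\le p_M=1$ and $L=\sum_j(p_j-p_{j-1})\mathbf 1_{S_j}$.

### 1.2 The Main Theorem

In node multiway cut, for $A\subseteq\{1,\dots,k\}$, let $\mathrm{cut}_A$ be the least weight of nonterminals separating the terminals in $A$ from the others. For a probability distribution $\mu$ on such sets put $\mathrm{cut}_\mu=\sum_A\mu(A)\,\mathrm{cut}_A$. Let $\alpha_k$ be the least $\alpha$ for which some $\mu$ satisfies $\mathrm{OPT}\le\alpha\,\mathrm{cut}_\mu$ on all weighted graphs with $k$ terminals. The least value is attained, by compactness. Put $\kappa_k=\lfloor k^2/4\rfloor/\binom k2$.

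**Theorem 3.** *The following hold for 2var formulations and for difference formulations. In parts 1–3 the lower bounds are for explicit infinite families of instances, $\nu=|E|$, and $k$ and $\alpha$ are fixed.*

1. *Node multiway cut with $k\ge3$ terminals has formulations of linear size and gap at most $\alpha_k$. Gap at most $\alpha<\alpha_k$ requires size $2^{\Omega(\nu^{1/6})}$, and the same lower bound holds for directed multiway cut. Moreover,*
$$\frac4{3\kappa_k}\le\alpha_k\le\frac{2-2/k}{\kappa_k}<4 .$$
2. *For multicut in trees, gap at most $\alpha<8/3$ requires size $2^{\Omega(\nu^{1/12})}$.*
3. *For feedback vertex set, gap at most $\alpha<4$ requires size $2^{\Omega(\nu^{1/18})}$.*
4. *For triple cover on $n$ points, every formulation of size $N$ has gap $\Omega\big((n/\log^3N)^{1/4}\big)$.*

Thus $\alpha_3=2$, $\alpha_k\ge20/9$ for $k\ge5$, and $\liminf_k\alpha_k\ge8/3$. Since $\alpha_k>2-2/k$, the half integral polyhedron of [GVY04] is not a projection of a difference system of polynomial size, even for three terminals.

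## 2 The Method

The solutions of a difference system are closed under coordinatewise minimum and maximum. We use these operations to combine several solutions into a point that is too cheap, in the spirit of [ZCJ09].

To bound the cost of that point, we must know how the variables of an unknown formulation depend on the solution they encode. We show that in a small formulation, after a slight correction, each variable ignores a random part of the solution. An inequality that pays for an element $e$ then depends essentially on the state of $e$ alone.

### 2.1 From 2var Constraints to Difference Constraints

The following is a form of the binarizing step of [HN94, Hoc98].

**Lemma 4.** *For every 2var formulation of size $N$ there is a difference formulation of size $O(N)$ with the same function $F$.*

*Proof.* Replace $x''$ by its negative. Every constraint of the doubled program then reads $ay-by'\le c+z$ with $a,b\ge0$ and $l\le z\le u$. If $a,b\in\{0,1\}$ and the constants are integers, replace $z$ by the new variable $by'+z$. This gives an integral difference system.

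In general, $z$ may be set to $\vartheta(y,y')=\max\{l,\ ay-by'-c\}$, because its coefficients in $L$ are nonnegative. Introduce the threshold variables $Y_i=[y\ge i]$ and $Y'_j=[y'\ge j]$. Their ordering, and the constraint $ay-by'\le c+u$, are expressed by bounds and by implications between pairs of them.

Since $\vartheta$ is a convex function of $ay-by'$, its mixed second differences are nonpositive. Hence $\vartheta$ is an affine function of the thresholds minus $\sum\gamma_{ij}Y_iY'_j$, with all $\gamma_{ij}\ge0$. Replace each product by a variable $R_{ij}$ with $0\le R_{ij}\le Y_i,Y'_j$. The system is an integral difference system, and the objective is nonincreasing in $R_{ij}$. So its minimum is $F(w)$.

In both cases two equal copies of the solution for $S$ give the required point. □

Henceforth we fix a difference formulation of finite gap. We add to it the trivial inequality $p_u-p_u\le1$ for one variable $p_u$, and let $N\ge3$ bound its size.

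### 2.2 Patterns and Tests

Let $\xi$ be a random vector with independent coordinates, each taking finitely many values of positive probability. Let $S(\xi)$ be a feasible set for each $\xi$.

A *pattern* $\pi$ is a set of conditions $\xi_i=c$ on distinct coordinates. It *excludes* $e$ if $e\notin S(\xi)$ whenever $\xi$ satisfies $\pi$. For a function $g(\xi)$ define
$$\chi_\pi(\xi)=\prod_{(\xi_i=c)\in\pi}\Big(\frac{[\xi_i=c]}{\Pr[\xi_i=c]}-1\Big),\qquad \hat g(\pi)=\mathbb E[g\chi_\pi].$$
The sum of $\chi_\rho$ over $\rho\subseteq\pi$ is the indicator of $\pi$ divided by its probability. Therefore
$$\mathbb E[g\mid\pi]=\sum_{\rho\subseteq\pi}\hat g(\rho).\tag{1}$$
For $g\ge0$ put $\|g\|=\mathbb Eg+(\max g)/N$.

**Definition 5.** A random nonempty pattern $\rho$ is *$\varepsilon$-diffuse* if $\mathbb E_\rho|\hat g(\rho)|\le\varepsilon\|g\|$ for all $g\ge0$.

One randomly placed condition makes a pattern diffuse. This is a variant of the level-one inequality, a relative of which is applied to slack functions in [CLRS16].

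**Lemma 6.** *Let $\rho=\rho_0\cup\{\xi_i=c\}$ be generated as follows. First choose at random $\rho_0$, $c$, and a set $I$ of at least $n$ coordinates outside $\rho_0$, each taking the value $c$ with probability at least $\beta$. Then choose $i$ uniformly in $I$. If $\mathbb E_{\rho_0}|\chi_{\rho_0}(\xi)|\le B$ for every $\xi$, then $\rho$ is $\varepsilon$-diffuse with $\varepsilon=(B/\beta)\sqrt{\ln N/n}$.*

*Proof.* Fix $\rho_0,c,I$. For suitable signs,
$$\mathbb E_i|\hat g(\rho)|=\mathbb E[g\chi_{\rho_0}R],\qquad R=\frac1{|I|}\sum_{i\in I}\pm\chi_{\{\xi_i=c\}} .$$
Hoeffding's inequality gives $\Pr[|R|>r]\le2e^{-2n\beta^2r^2}$. With $\tau=\beta^{-1}\sqrt{\ln N/n}$, integration gives $\mathbb E(|R|-\tau)^+\le\tau/(2N^2\ln N)\le\tau/N$. As $R$ is independent of $\chi_{\rho_0}$,
$$\mathbb E[g\chi_{\rho_0}R]\le\tau\,\mathbb E\big[g|\chi_{\rho_0}|\big]+(\max g)\,\frac\tau N\,\mathbb E|\chi_{\rho_0}| .$$
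The average of the right hand side over $\rho_0$ is at most $B\tau\|g\|$. □

A *lattice polynomial* $\varphi$ is built from its arguments by $\wedge=\min$ and $\vee=\max$. It is monotone and 1-Lipschitz in the maximum norm. It commutes with adding a constant to all arguments, and with thresholding them. Every nonconstant monotone Boolean function, such as the majority $\mathrm{maj}$, is given by a lattice polynomial.

**Definition 7.** A *test* with parameters $K,\varepsilon$ consists of a fixed lattice polynomial $\varphi$ in $m\le K$ arguments and the following random objects:

- weights $w\ge0$ of total at most $K$;
- patterns $\pi_1,\dots,\pi_m$, each a list of conditions of fixed length at most $K$;
- distinct *marked* elements $e_1,\dots,e_r$, with $r\le K$, whose weights $w_1,\dots,w_r$ are fixed;
- *views* $\sigma_{ij}\subseteq\pi_j$ for $i\le r$ and $j\le m$, each consisting of fixed positions of the list $\pi_j$.

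We require the following.

- **(T1)** Every $\pi_j$ excludes every unmarked element of positive weight.
- **(T2)** Each $\sigma_{ij}$ excludes $e_i$ or has probability at least $1/K$.
- **(T3)** Given any value of $e_i$, each set of positions of $\pi_j$ not contained in $\sigma_{ij}$ forms an $\varepsilon$-diffuse pattern.

A *gate* is a pair $h^+\ge h^-$ of functions from patterns to $\{0,1\}$. It *drops* at $\sigma$ if $h^+(\sigma)>h^-(\sigma)$. Otherwise we write $h(\sigma)$ for the common value. A test *charges* the gate at $e_i$ if
$$\varphi\big(h^+(\sigma_{i1}),\dots,h^+(\sigma_{im})\big)>\varphi\big(h^-(\sigma_{i1}),\dots,h^-(\sigma_{im})\big).$$

**Theorem 8.** *For every $\varepsilon>0$ there are finite measures $M_e$ on gates, one for each $e\in E$, with two properties.*

*(a) For each pattern $\sigma$, the gates that drop at $\sigma$ have $M_e$-measure at most 1. They have measure 0 if $\sigma$ excludes $e$.*

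*(b) Every test with parameters $K,\varepsilon$ satisfies*
$$\mathbb E\,F(w)\le\sum_iw_i\,\mathbb E\,M_{e_i}(\text{gates charged at }e_i)+O_K\big(\sqrt{\varepsilon\ln N}\big).$$

The same measures serve all tests, so different tests compete for the budget in (a).

In our applications $K$ is constant and $\varepsilon=O(\sqrt{\ln N/n})$. The error term is then $O(\zeta)$, where
$$\zeta=(\ln^3N/n)^{1/4}.$$
A constant lower bound on $\zeta$ means that $N=2^{\Omega(n^{1/3})}$. Triple cover is the simplest illustration.

*Proof of Theorem 3, part 4.* Let $\xi$ be uniform in $\{0,1\}^n$. Let $S(\xi)$ consist of the points with $\xi_i=1$ and the triples containing no such point.

Mark three distinct random points, and give weight 1 to them and to their triple. Here and below, unspecified weights are 0. Then $\mathrm{OPT}=1$. The patterns assign $100$, $010$ and $001$ to the three points, and $\varphi=\mathrm{maj}$. The view of a point is the condition on its own coordinate. Lemma 6 gives (T3).

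Two of the three views of a point $i$ are $\{\xi_i=0\}$, which excludes $i$. So the majority equals $h(\{\xi_i=0\})$, and the charged gates have measure 0. If the gap is at most $\alpha$, then $1/\alpha=O(\zeta)$. □

### 2.3 A Maximal Inequality

The next lemma turns a Lipschitz bound that holds on average into one that holds on a large set. Its first inequality has the form introduced by Hajłasz [Haj96]. The maximum gradient embeddings of Mendel and Naor [MN10] are a related device.

Let $d$ be a pseudometric on at most $N$ points. Let $f$ be a function with $f(u)=f(v)$ whenever $d(u,v)=0$. Define
$$Z_u(r)=\sum_ye^{-d(u,y)/r},\qquad G_{u,r}(y)=\frac{e^{-d(u,y)/r}}{Z_u(r)},$$
$$\nabla f(u)=\int_0^\infty\sum_yG_{u,r}(y)\,|f(y)-f(u)|\,\frac{dr}{r^2}.$$

**Lemma 9.** *If $\nabla f(u),\nabla f(v)\le\eta$, then $|f(u)-f(v)|\le8\eta\,d(u,v)$. If $f$ is random and $\mathbb E|f(u)-f(v)|\le\varepsilon\,d(u,v)$ for all $u,v$, then $\mathbb E\,\nabla f(u)\le\varepsilon\ln N$ for all $u$.*

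*Proof.* Let $d(u,v)>0$ and $r\ge2d(u,v)$. The triangle inequality gives $G_{u,r}\le e^{2d(u,v)/r}G_{v,r}\le3G_{v,r}$. Hence
$$|f(u)-f(v)|\le\sum_yG_{u,r}(y)|f(y)-f(u)|+3\sum_yG_{v,r}(y)|f(y)-f(v)|.$$
Integrating against $dr/r^2$ over $r\ge2d(u,v)$ gives $|f(u)-f(v)|/(2d(u,v))\le4\eta$.

For the second claim, $\sum_yG_{u,r}(y)\,d(u,y)/r^2$ is the derivative of $\ln Z_u(r)$. Its integral is at most $\ln N$, since $1\le Z_u\le N$. □

### 2.4 Proof of Theorem 8

Put $\eta=\sqrt{\varepsilon\ln N}$. Constants in $O(\cdot)$ depend only on $K$.

**Slacks.** Regard the variables as nodes and the inequalities as arcs $a=(u,v)$, with slacks $s_a(p)=\ell_a+p_u-p_v$. The gap is finite, so every coordinate $L_e$ is nonnegative on $Q$. By Farkas' lemma, $L_e=\sum_a\lambda_{ea}s_a$ identically, with $\lambda_{ea}\ge0$. The trivial inequality absorbs the constant term.

Choose $p(\xi)\in Q$ with $L(p(\xi))\le\mathbf 1_{S(\xi)}$. This makes $p_v$ and $s_a\ge0$ functions of $\xi$, and
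$$\sum_a\lambda_{ea}s_a(\xi)\le[e\in S(\xi)].\tag{2}$$
Give arc $a$ the length $\omega_a=\|s_a\|$. There are at most $N$ arcs, so for any $y\ge0$,
$$\sum_ay_as_a(\xi)\le C\ \text{ for all }\xi\quad\Longrightarrow\quad\sum_ay_a\omega_a\le2C.\tag{3}$$
In particular, $\sum_a\lambda_{ea}\omega_a\le2$.

**Correcting the variables.** Let $d$ be the undirected shortest path distance for the lengths $\omega$. We treat each connected component separately.

For a nonempty pattern $\rho$ let $f^\rho(v)=\hat p_v(\rho)$. Since $\mathbb E\chi_\rho=0$, an arc $a=(u,v)$ has $f^\rho(u)-f^\rho(v)=\hat s_a(\rho)$. This is 0 if $\omega_a=0$. Say that $u$ *ignores* $\rho$ if $\nabla f^\rho(u)\le\eta$.

If $\rho$ is $\varepsilon$-diffuse, summing along a shortest path gives $\mathbb E|f^\rho(u)-f^\rho(v)|\le\varepsilon\,d(u,v)$. By Lemma 9 and Markov's inequality, every node $u$ then satisfies
$$\Pr[u\text{ does not ignore }\rho]\le\eta.\tag{4}$$

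By Lemma 9 again, $f^\rho$ is $8\eta$-Lipschitz on the nodes that ignore $\rho$. Extend it from those nodes to an $8\eta$-Lipschitz function $\delta^\rho$ on all nodes. For example, take the minimum of $f^\rho(y)+8\eta\,d(\cdot,y)$ over ignoring nodes $y$, or 0 if there are none. For each pattern $\pi$ define the vector
$$q^\pi=\mathbb E\,p+\sum_{\emptyset\ne\rho\subseteq\pi}(f^\rho-\delta^\rho).$$
By (1), it differs from $\mathbb E[p\mid\pi]$ by a sum of fewer than $2^{|\pi|}$ of the functions $\delta^\rho$. Hence
$$\big|s_a(q^\pi)-\mathbb E[s_a\mid\pi]\big|\le2^{|\pi|+3}\eta\,\omega_a.\tag{5}$$
Also, for $\sigma\subseteq\pi$,
$$q^\pi_u=q^\sigma_u\quad\text{if $u$ ignores every $\rho\subseteq\pi$ with $\rho\not\subseteq\sigma$.}\tag{6}$$

**The measures.** An arc $a=(u,v)$ and a real number $\theta$ define the gate
$$h^+(\sigma)=[q^\sigma_u>\theta],\qquad h^-(\sigma)=\big[q^\sigma_u-\mathbb E[s_a\mid\sigma]>\theta\big].$$
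Define $M_e$ by giving $a$ the weight $\lambda_{ea}$ and $\theta$ Lebesgue measure, and discarding gates that drop nowhere. The gates that drop at $\sigma$ have measure $\sum_a\lambda_{ea}\mathbb E[s_a\mid\sigma]$. So (2) proves (a).

For a list of patterns $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_m)$ put
$$D_a(\boldsymbol\sigma)=\varphi\big((q_u^{\sigma_j})_j\big)-\varphi\big((q_u^{\sigma_j}-\mathbb E[s_a\mid\sigma_j])_j\big).$$
Then
$$0\le D_a(\boldsymbol\sigma)\le\max_j\mathbb E[s_a\mid\sigma_j].\tag{7}$$
Write $\boldsymbol\pi$ for the patterns of the test and $\boldsymbol\sigma_i$ for the views of $e_i$. Since $\varphi$ commutes with thresholding, the gates charged at $e_i$ have measure $\sum_a\lambda_{e_ia}D_a(\boldsymbol\sigma_i)$.

As $F(w)\le K$, in proving (b) we may assume $\eta\le1$. Then $\varepsilon\le\eta$.

**A cheap point.** Fix an outcome of the test, and let $\Phi_v=\varphi\big((q_v^{\pi_j})_j\big)$. On an arc $a=(u,v)$ we have $q_v^\pi=q_u^\pi+\ell_a-s_a(q^\pi)$. Therefore
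$$s_a(\Phi)=\varphi\big((q_u^{\pi_j})_j\big)-\varphi\big((q_u^{\pi_j}-s_a(q^{\pi_j}))_j\big).$$
By (5), this differs from $D_a(\boldsymbol\pi)$ by $O(\eta)\,\omega_a$.

The point $\Phi$ may be slightly infeasible, and duality accounts for this. Let $c_a=\sum_ew_e\lambda_{ea}$. There is $y\ge0$ such that
$$\sum_ac_as_a(p)-F(w)=\sum_ay_as_a(p)$$
for all vectors $p$, feasible or not. At each $p(\xi)$ both sums are at most $K$, by (2) and $F(w)\ge0$. So (3) gives $\sum_a(c_a+y_a)\omega_a\le4K$. Evaluating the identity at $\Phi$ and using $D_a\ge0$, we get
$$F(w)\le\sum_ew_e\sum_a\lambda_{ea}D_a(\boldsymbol\pi)+O(\eta).\tag{8}$$
Unmarked elements contribute nothing here, by (T1), (2) and (7).

**From patterns to views.** Condition on $e_i=e$, and fix an arc $a=(u,v)$ with $\lambda_{ea}>0$. Let $\mathcal R$ list, over all $j$, the subsets of $\pi_j$ not contained in $\sigma_{ij}$. It has at most $K2^K$ entries, and each is $\varepsilon$-diffuse.

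Put $\Delta=\sum_{\rho\in\mathcal R}|\hat s_a(\rho)|$. Then $\mathbb E\Delta=O(\varepsilon)\,\omega_a$. By (1), $\mathbb E[s_a\mid\pi_j]$ and $\mathbb E[s_a\mid\sigma_{ij}]$ differ by at most $\Delta$.

If $u$ ignores every entry of $\mathcal R$, then (6) gives $D_a(\boldsymbol\pi)\le D_a(\boldsymbol\sigma_i)+\Delta$. By (4), this fails with probability $O(\eta)$. In that event we use $D_a(\boldsymbol\pi)\le K\omega_a+\Delta$. This follows from (7), since (T2) and (2) give $\mathbb E[s_a\mid\sigma_{ij}]\le K\omega_a$. Altogether,
$$\mathbb E\,D_a(\boldsymbol\pi)\le\mathbb E\,D_a(\boldsymbol\sigma_i)+O(\eta)\,\omega_a .$$
Multiply by $\lambda_{ea}$ and sum over $a$, using $\sum_a\lambda_{ea}\omega_a\le2$. Averaging over $e$ and substituting in (8) proves (b). □

## 3 Node Multiway Cut

### 3.1 The Upper Bound and the Value of $\alpha_k$

For a set $A$ of terminals, give each nonterminal $v$ two variables $0\le p_{v^-}\le p_{v^+}\le1$, and put $L_v=p_{v^+}-p_{v^-}$. Both variables of a terminal equal 0 if it is in $A$, and 1 otherwise. For each edge $uv$ require $p_{v^-}\le p_{u^+}$ and $p_{u^-}\le p_{v^+}$.

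This is the usual minimum cut formulation. Its value is $\mathrm{cut}_A$, and every multiway cut gives a solution of it. Take one copy for each $A$, and average the maps $L$ according to $\mu$. The result is a formulation of both kinds, with $F=\mathrm{cut}_\mu$. Its size is $O(2^k)$ times that of the graph.

Let $\mu$ be uniform on the sets of size $\lfloor k/2\rfloor$. Each pair of terminals is then separated with probability $\kappa_k>1/2$. So the average of the minimum cuts, divided by $\kappa_k$, is feasible for the relaxation of [GVY04]. This gives $\alpha_k\le(2-2/k)/\kappa_k$.

For the lower bound on $\alpha_k$, attach the vertices of a triangle, each of weight 1, to three distinct random terminals. Then $\mathrm{OPT}=2$, and $\mathrm{cut}_A$ is 1 if $A$ splits the three terminals and 0 otherwise. A split triple has exactly two split pairs. So each $A$ splits the triple with probability at most $3\kappa_k/2$, and $\alpha_k\ge4/(3\kappa_k)$.

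### 3.2 The Lower Bound

The graph $G_n$ has $k$ terminals and $n$ *main* vertices. Every two main vertices, and every main vertex and terminal, are joined through a new vertex of degree two, called a *link*. Thus $\nu=\Theta(n^2)$.

Terminal $i$ has label $i$. A main vertex $v$ has a uniform label $\xi_v\in\{1,\dots,k,*\}$. Let $S(\xi)$ consist of the vertices labeled $*$ and the links whose ends have two different labels in $\{1,\dots,k\}$. This is a multiway cut.

**Lemma 10.** *Fix a finite set $\mathcal H$ of weighted graphs with $k$ terminals. If $G_n$ has a difference formulation of size $N$ and gap at most $\alpha$, then some distribution $\mu$ satisfies*
$$\mathrm{OPT}(H)/\alpha\le\mathrm{cut}_\mu(H)+O_{\mathcal H}(\zeta)\qquad\text{for all }H\in\mathcal H.$$

*Proof.* We first normalize each $H$. Delete the nonterminals of weight 0, and then the components with no terminal. Call a weight *heavy* if it exceeds the total remaining weight. Turn terminal $i$ into a heavy nonterminal $b_i$, and join it to a new terminal $i$ through another heavy vertex $a_i$. None of this changes $\mathrm{OPT}$ or any $\mathrm{cut}_A$.

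*Monotone minimum cuts.* Describe a cut for $A$ by a map $c$ from the vertices to the chain $0<*<1$. It sends the terminals in $A$ to 1 and the other terminals to 0, and no edge joins a 0 to a 1. Its cost is the weight of $c^{-1}(*)$.

The pointwise minimum and maximum of cuts for $A$ and $A'$ are cuts for $A\cap A'$ and $A\cup A'$, with the same total cost. So there is a least optimal cut $c_A$, and $c_A\le c_{A'}$ whenever $A\subseteq A'$. By the normalization, $c_\emptyset\equiv0$, $c_{\{1,\dots,k\}}\equiv1$, and $c_A(a_i)=c_A(b_i)=[i\in A]$.

*The test.* Map the nonterminals of $H$ to distinct random main vertices, with their weights, and mark them. Give heavy weight to the links that correspond to edges of $H$. The optimum is then $\mathrm{OPT}(H)$.

There is one pattern for each *valid* labeling $x$ of the nonterminals of $H$. Valid means that no edge of $H$ joins two different labels in $\{1,\dots,k\}$. The view of a vertex is its own label. Conditions (T1) and (T2) are immediate, and Lemma 6 gives (T3).

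To choose $\varphi$, define for $s\in\{0,1\}$ a Boolean vector $y^{v,A,s}$ indexed by the valid labelings:
$$y^{v,A,s}_x=\begin{cases}s&\text{if }x_v=*,\\ [x_v\in A]&\text{otherwise.}\end{cases}$$
Let $\varphi(y)=1$ exactly when $y\ge y^{v,A,0}$ for some $v,A$ with $c_A(v)=1$. We claim that
$$\varphi(y^{v,A,0})=\varphi(y^{v,A,1})=c_A(v)\qquad\text{whenever }c_A(v)\ne*.\tag{9}$$
In particular, $\varphi$ is nonconstant, and so it is a lattice polynomial.

The claim is clear when $c_A(v)=1$. For the other case, suppose $c_A(v)=1$ and $c_{A'}(v')=0$. It suffices to find a valid labeling with $x_v\in A$ and $x_{v'}\in\{1,\dots,k\}\setminus A'$, since then $y^{v',A',1}\not\ge y^{v,A,0}$. Label all other nonterminals $*$.

- Suppose $v$ and $v'$ are distinct and nonadjacent. Both sets of allowed labels are nonempty. Only a vertex $a_i$ has a forced label, namely $i$, and that label is allowed for it.
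- Suppose they are equal or adjacent. Then $c_{A'}(v)\ne1$, so $A\not\subseteq A'$. Give both vertices one label from $A\setminus A'$. If one of them is $a_i$, then both lie in $\{a_i,b_i\}$, so $i\in A\setminus A'$ and we use $i$.

This proves (9).

*The bound.* Apply Theorem 8 with one $\varepsilon$ for all of $\mathcal H$. Apart from a set of measure 0, a gate of a main vertex drops at none of its labels $1,\dots,k$. Call the set of these labels at which it equals 1 its *type*.

Let $\mu(A)$ be the measure of the gates of type $A$ that drop at the label $*$, averaged over the main vertices. It does not depend on $H$, and $\sum_A\mu(A)\le1$. By (9), a gate of type $A$ is charged at $v$ only if it drops at $*$ and $c_A(v)=*$. Hence
$$\mathrm{OPT}(H)/\alpha\le\sum_vw_v\sum_A\mu(A)\,[c_A(v)=*]+O(\zeta)=\sum_A\mu(A)\,\mathrm{cut}_A(H)+O(\zeta).$$
Finally, increase $\mu$ to a probability distribution. □

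*Proof of Theorem 3, part 1.* Let $\alpha<\alpha_k$. The open sets $\{\mu:\mathrm{OPT}(H)>\alpha\,\mathrm{cut}_\mu(H)\}$ cover the simplex of distributions. Choose a finite subcover, indexed by $\mathcal H$. By continuity, $\max_{H\in\mathcal H}\big(\mathrm{OPT}(H)/\alpha-\mathrm{cut}_\mu(H)\big)$ is at least a positive constant for all $\mu$. Lemma 10 gives $\zeta=\Omega(1)$, and so $N=2^{\Omega(\nu^{1/6})}$.

For the directed problem, split each nonterminal $v$ of $G_n$ into an arc $v^-v^+$, and let $v^-=v^+=v$ for a terminal. Replace each edge $uv$ by the connecting arcs $u^+v^-$ and $v^+u^-$. There are $\Theta(n^2)$ arcs.

In a difference formulation for this digraph, impose $L_e=0$ for every connecting arc $e$. Since $L_e=\sum_a\lambda_{ea}s_a$, this only adds the reverses of some inequalities. The result is a formulation for $G_n$. Giving the connecting arcs heavy weights shows that its gap is no larger. □

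## 4 Multicut in Trees

The tree has $n$ *upper* edges at the root, and $n$ *lower* edges below each of them. For each pair $\{e,e'\}$ of lower edges, attach a new *pendant* edge below $e$. Its leaf must be separated from the bottom end of $e'$. Thus $\nu=\Theta(n^4)$.

Give each upper and lower edge a uniform bit $\xi_e$. Let $S(\xi)$ consist of the edges with bit 1 and the pendant edges of the pairs that these do not separate.

The view of an upper edge is its own bit. The view of a lower edge $e$ below $g$ is the pair $(\xi_e,\xi_g)$. For a gate of $e$, write $A_s$ for its value at the view $(0,s)$, where it does not drop. Write $B_s$ for its value at $(1,s)$, which may differ between $h^+$ and $h^-$. Let $d_s\in\{0,1\}$ be the amount by which $B_s$ drops.

*Proof of Theorem 3, part 2.* Fix a large constant $t$. Each test marks $t$ lower edges $e_1,\dots,e_t$. It gives weight 1 to its marked edges and to the pendant edges of the pairs $\{e_i,e_j\}$. In each test $\mathrm{OPT}=t-1$.

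*Siblings.* Choose the $e_i$ at random below one random upper edge $g$. Pattern $P_{i,s}$ sets $\xi_g=s$, $\xi_{e_i}=0$, and $\xi_{e_j}=1$ for $j\ne i$. We use the same name for the corresponding argument of $\varphi$.

At every marked edge, $X_s=\bigvee_iP_{i,s}$ evaluates to $A_s\vee B_s$, and $Y_s=\bigwedge_iP_{i,s}$ evaluates to $A_s\wedge B_s$. So the polynomials $X_0\vee X_1$ and $X_0\vee Y_1$ evaluate to
$$\psi_1=A_0\vee B_0\vee A_1\vee B_1,\qquad\psi_2=A_0\vee B_0\vee(A_1\wedge B_1).$$

*Cousins.* Choose the $e_i$ at random below distinct random upper edges $g_i$, which are also marked. For $\tau\in\{10,01,11\}$, pattern $P_{i,\tau}$ assigns $00$ to $(e_i,g_i)$ and $\tau$ to every other pair $(e_j,g_j)$. Let $Z_\tau=\bigvee_iP_{i,\tau}$, and consider $Z_{10}\wedge Z_{01}$ and $Z_{10}\wedge Z_{01}\wedge Z_{11}$.

At an upper edge both evaluate to the value of the gate at bit 0, so nothing is charged. At a lower edge they evaluate to
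$$\psi_3=A_0\vee(B_0\wedge A_1),\qquad\psi_4=A_0\vee(B_0\wedge A_1\wedge B_1).$$

Conditions (T1) and (T2) are clear. For (T3), take a subset of a pattern that is not contained in a given view. If it mentions a lower edge outside the view, that edge is uniform among at least $n-t$ choices, given all the other edges. Otherwise it mentions an upper edge outside the view, but not its child. That upper edge is uniform among at least $n-t$ choices, given all the other edges except its child. Lemma 6 applies with $B=1$ and $\beta=1/2$.

We now add up the charges to a gate of a lower edge.

- If $A_0=1$, all four functions $\psi_j$ are constant.
- If $A_0=A_1=0$, they equal $B_0\vee B_1,\ B_0,\ 0,\ 0$.
- If $A_0=0$ and $A_1=1$, they equal $1,\ B_0\vee B_1,\ B_0,\ B_0\wedge B_1$.

In the last two cases their sum drops by at most $2d_0+d_1$. Interchanging $\wedge$ and $\vee$ gives four more tests. They charge nothing if $A_0=0$, and at most $2d_0+d_1$ in total if $A_0=1$.

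So the eight tests together charge each gate at most $2d_0+d_1$ times. By Theorem 8(a), this quantity has integral at most 3. In every test each $e_i$ is uniform among the lower edges. Adding the eight inequalities from Theorem 8(b) gives
$$8(t-1)/\alpha\le3t+O(\zeta).$$
If $\alpha<8/3$ and $t$ is large enough, then $\zeta=\Omega(1)$. So $N=2^{\Omega(\nu^{1/12})}$. □

## 5 Feedback Vertex Set

The graph has a root, a set $V_1$ of $n$ neighbors of the root, and a set $V_2$ of $n^3$ further vertices. Each $b\in V_2$ is joined to each $a\in V_1$ through a link. Every two vertices of $V_2$ are joined through two links. Thus $\nu=\Theta(n^6)$.

For $a\in V_1$, let $\xi_a$ be a uniform bit. For $b\in V_2$, let $\xi_b=*$ with probability $1/2$. Otherwise let $\xi_b$ be a uniform element of $V_1$, called the *pointer* of $b$.

The set $S(\xi)$ contains each $a$ with $\xi_a=1$ and each $b$ with $\xi_b=*$. It also contains every link whose two ends survive, except a link from a vertex to its pointer. What remains is a forest.

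The view of $a\in V_1$ is its bit. The view of $b\in V_2$ is either $\{\xi_b=*\}$ or a pattern $\sigma_a=\{\xi_b=a,\ \xi_a=0\}$.

For a gate of $b$, let $y$ be the fraction of $a\in V_1$ with $h(\sigma_a)=1$. Let $M$ be the average over $b\in V_2$ of $M_b$, restricted to the gates that drop at $\{\xi_b=*\}$. Its total mass is at most 1.

*Proof of Theorem 3, part 3.* We use two kinds of tests. The first needs gates that distinguish between pointers, and the second needs gates that do not.

*A cycle.* Mark a random $b\in V_2$ and distinct random $a,a'\in V_1$. Give weight 1 to these, to the root, and to the links from $b$ to $a$ and $a'$. These six vertices form a cycle, so $\mathrm{OPT}=1$. The three patterns assign to $(a,b,a')$ the values
$$(1,a',0),\qquad(0,*,0),\qquad(0,a,1),$$
and $\varphi=\mathrm{maj}$. Nothing is charged at $a$ or $a'$. A gate is charged at $b$ only if it drops at $*$ and $h(\sigma_a)\ne h(\sigma_{a'})$. The latter has probability $2y(1-y)+O(1/n)$. Hence
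$$1/\alpha\le\int2y(1-y)\,dM+O(\zeta).\tag{10}$$

*A clique.* Fix a constant $t\ge6$. Mark distinct random $b_1,\dots,b_t\in V_2$, and give weight 1 to them and to the links between them. Then $\mathrm{OPT}=t-1$. Choose $a_1,\dots,a_t\in V_1$ independently and uniformly. Pattern $P_{i,l}$ sets $\xi_{b_i}=a_l$, $\xi_{a_l}=0$, and $\xi_{b_j}=*$ for $j\ne i$.

Let $\varphi$ be the maximum of all its arguments. A gate is charged only if it drops at $*$ and $h(\sigma_{a_l})=0$ for all $l$. Taking the minimum instead replaces 0 by 1. Hence
$$\frac{t-1}{t\alpha}\le\int(1-y)^t\,dM+O(\zeta),\qquad\frac{t-1}{t\alpha}\le\int y^t\,dM+O(\zeta).\tag{11}$$

Conditions (T1) and (T2) are clear, and we check (T3). Each pattern has at most one pointer condition. Every other condition has $|\chi|=1$. Take a subset of a pattern that is not contained in the view of a given marked vertex.

- Suppose it contains the pointer condition of some other vertex of $V_2$. That vertex is uniform among at least $n^3-t$ choices, given the rest. Lemma 6 applies with $\beta=1/(2n)$ and $B=1$.
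- Otherwise take any of its conditions outside the view. Its coordinate is uniform among at least $n-1$ choices, given the marked vertex and the other conditions of the subset. Lemma 6 applies with $\beta=1/2$ and $B=3$. Indeed, a pointer condition of the marked vertex has a uniform target $a$, and $\mathbb E_a\big|2n[\xi_b=a]-1\big|\le3$ for every $\xi$.

Both cases give $\varepsilon=O(\sqrt{\ln N/n})$.

Finally, for $0\le y\le1$,
$$4y(1-y)+y^t+(1-y)^t\le1+2(2/3)^t.$$
This is clear for $1/3\le y\le2/3$. For $y\le1/3$ we have $(1-y)^3\le1-2y$, so $(1-y)^t\le1-4y(1-y)$. The remaining case is symmetric. Adding twice (10) to the two inequalities (11) therefore gives
$$(4-2/t)/\alpha\le1+2(2/3)^t+O(\zeta).$$
If $\alpha<4$ and $t$ is large enough, then $\zeta=\Omega(1)$. So $N=2^{\Omega(\nu^{1/18})}$. □

## 6 Conclusions

Linear programming gives a factor of 2 for multiway cut, multicut in trees and feedback vertex set. In general, no 2var formulation of polynomial size does so, whatever variables it uses. For node multiway cut, such formulations can do no better than an average of cuts between two groups of terminals.

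Several questions remain. We do not know $\alpha_k$ for $k\ge4$. The constants $8/3$ and $4$ in parts 2 and 3 of Theorem 3 need not be best possible, and the true gaps may be unbounded. The theorem says nothing about constraints that are chosen after the weights are known.

The proof uses closure under minimum and maximum, so the suggestion in [Hoc98] of other totally unimodular matrices is not settled here. For the same reason, a half integral relaxation of feedback vertex set that is solved by other means is not excluded.
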